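# Asymptotically optimal policies for relief distribution with trucks and drones on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relief distribution problem (RDP) of Neugebauer, Otto and Schmidt, trucks supply damaged villages, drones can only inspect them, and damage is learned on arrival. Those authors give one policy that is 2-competitive and another that is *regretless*, that is, never slower than the best truck-only plan. They ask whether a single policy can have the best competitive ratio together with the best worst-case and best-case drone impact.

We show that the answer is asymptotically yes for *large missions*, whose truck-only makespan is a large multiple of the network radius, on planar networks and on networks excluding any fixed minor. Let $a$ be the total drone speed divided by the total truck speed. For every fleet, the optimal asymptotic competitive ratio is
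$$\min\Big\{1+a,\ 1+\frac{\max\{1,a\}}{1+a}\Big\}\ \text{ for deterministic policies,}\qquad \frac{(1+a)^2}{1+a+a^2}\le\frac43\ \text{ for randomized policies.}$$
Our randomized policy is regretless for every outcome of its random choices, and its best-case drone impact is asymptotically optimal. The upper bounds also hold in Euclidean and other doubling metrics. We prove that neither the restriction to large missions nor the restriction on the network can be dropped.

## 1 Introduction

After a disaster, relief organizations usually know where the villages are, but not which of them need help. Surveillance drones can spare trucks the trip to an intact village. Every damaged village found by a drone, however, has to be visited a second time. A dispatcher must divide the region between the two kinds of vehicles before knowing where inspection will pay off.

Neugebauer, Otto and Schmidt [15] model this decision as the *relief distribution problem (RDP)*. They compare the makespan $\mathrm{ALG}$ of a policy with two benchmarks: the full-information optimum $\mathrm{OPT}$ and the optimal truck-only makespan $T$. This gives the competitive ratio and the worst-case and best-case drone-impact ratios,
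$$\sigma=\sup\frac{\mathrm{ALG}}{\mathrm{OPT}},\qquad \bar\omega=\sup\frac{\mathrm{ALG}}{T},\qquad \underline\omega=\inf\frac{\mathrm{ALG}}{T}.$$
Their policy OPTIMISTIC has $\sigma\le2$, but it can be much slower than using no drones. Their policy REGRETLESS has $\bar\omega=1$, but its competitive ratio is unbounded over all fleets. They leave open whether one policy can be optimal in all three ratios. Their bounds also leave a gap in the best competitive ratio when drones are faster than trucks.

We settle both questions asymptotically for large missions on planar and minor-free networks. A mission is large if covering the region takes much longer than driving to its farthest village. Our main finding is that the conflict between the three ratios disappears in this regime. Moreover, visiting the region in random order brings the competitive ratio down to at most $4/3$, and close to $1$ for fast drones.

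The paper makes three contributions.

- For every fleet, we determine the optimal deterministic and randomized asymptotic competitive ratios on planar and minor-free networks. The same upper bounds hold in doubling metrics.
- We attain the randomized ratio with a policy that is never slower than the truck-only optimum. On large missions in these networks, we bound its drone impact by an explicit function of the extent of the damage.
- We show that both restrictions are needed. Without the size restriction, the question of [15] has a negative answer, already on trees. Without the restriction on the network, the randomized ratio can be strictly larger.

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents the results, and Section 5 and Appendix A prove them. Section 6 concludes.

## 2 Literature review

The closest work is [15], whose model we use unchanged. Its analysis concerns deterministic policies on all instances. Otto et al. [17] study the competitive ratio of a truck-and-drone tandem when roads, rather than villages, may be damaged. Nguyen and Akella [16] study a drone that inspects possibly blocked paths for a ground vehicle. In the online traveling salesman problem [3], including its version with known locations [4], information arrives at times that the vehicles cannot influence.

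RDP is also related to scheduling with testing. For the makespan on one machine, Dürr et al. [9] obtain the golden ratio for deterministic algorithms and $4/3$ for randomized ones. Albers and Eckl [1] treat parallel machines. In those models the same machines test and process jobs, and job lengths add up. In RDP drones cannot deliver, and the cost of a village depends on which other villages share its tour.

We remove this dependence by cutting the network into cells over which the tour length of every subset is almost additive. Partitioning and patching of Euclidean tours go back to Karp [12] and Arora [2]. For minor-free networks we follow Klein's combination of spanners and contractions [13], using theorems from [6] and [8]. For doubling metrics we adapt the idea of Bartal, Gottlieb and Krauthgamer [5] of cutting off a dense ball along a light annulus. We also use tour splitting [10], list scheduling [11] and Yao's principle [19]. Leaving a baseline only after enough savings have been certified is an idea familiar from conservative bandits [18].

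## 3 The relief distribution problem (RDP)

### 3.1 Full information and uncertain damage

The network is a connected undirected graph $G=(V,E,c)$ with positive edge lengths, in which every edge is a shortest path between its ends. We write $c(u,v)$ for the shortest-path distance. The node set consists of a depot $v_0$ and a nonempty set $C$ of villages, of which those in $D\subseteq C$ are damaged.

The *fleet* consists of $k=k^{\mathrm t}\ge1$ trucks of speed $1$ and $m=k^{\mathrm d}\ge1$ drones of speed $\alpha>0$. All vehicles start and end at $v_0$. Each village must be visited by some vehicle, and each damaged village by a truck. The makespan is the last return time. Its minimum for known $D$ is $\mathrm{OPT}$. The policy TRUCKONLY covers $C$ optimally with trucks alone and has makespan $T$.

An online policy knows the network and the fleet. It learns the status of a village at the first visit. For a randomized policy, $D$ is fixed before the random choices are made, and the ratios refer to the expected makespan. We call a policy *regretless* if its makespan is at most $T$ on every instance and for every outcome of its random choices.

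### 3.2 Discussion of assumptions

*Large missions.* Let $r=\max_{v}c(v_0,v)$. An instance is *$K$-large* if $T\ge Kr$. Asymptotic ratios are limits, as $K\to\infty$ with the fleet fixed, of the best ratios achievable on $K$-large instances. The thresholds $K$ in our proofs are large, and we have not optimized them.

*Networks.* For an integer $h\ge3$, let $\mathcal G_h$ contain the networks with at least one of the following properties:

- $G$ does not have the complete graph on $h$ nodes as a minor;
- $(V,c)$ has doubling constant at most $h$, that is, every ball is covered by $h$ balls of half the radius.

Planar networks with arbitrary lengths belong to $\mathcal G_5$. The second property covers Euclidean instances in fixed dimension. It also covers road networks whose distances are within a constant factor of straight-line distances.

*Movement and computation.* Our lower bounds allow vehicles to wait or turn inside an edge, which our policies never need to do. As in [15], policies may solve routing problems exactly.

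## 4 Overview of main results

The asymptotic ratios depend on the fleet only through $a=\alpha m/k$. Define
$$\sigma_{\rm det}=\min\Big\{1+a,\ 1+\frac{\max\{1,a\}}{1+a}\Big\},\qquad \sigma_{\rm rand}=\frac{(1+a)^2}{1+a+a^2}.$$
Let $\ell(S)$ be the length of a shortest closed walk through $v_0$ and $S$. We call $p=\ell(D)/\ell(C)$ the *damage share* of the instance and put
$$\varphi(p)=\max\Big\{p,\ \frac1{1+a(1-p)}\Big\}.$$

The deterministic policy CELLWISE lets drones inspect one cell after another. Trucks deliver to reported damage, and take an uninspected cell when no delivery is waiting.

The randomized policy SHUFFLED applies the same rule to random groups of cells, each of which has a damage share close to $p$. Drones then remove truck work at rate $a(1-p)$ per truck, which explains $\varphi$. SHUFFLED begins on the truck-only tours and leaves them only when doing so is certain to be safe.

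**Theorem 1.** *For every fleet, $h\ge3$ and $\varepsilon>0$, there are a constant $K$ and a regretless randomized policy SHUFFLED such that, on every $K$-large instance with network in $\mathcal G_h$,*
$$\mathbb E[\mathrm{ALG}]\le(\sigma_{\rm rand}+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad \mathbb E[\mathrm{ALG}]\le(\varphi(p)+\varepsilon)\,T.$$

Since the policy is regretless, $\mathbb E[\mathrm{ALG}]\le(\sigma_{\rm rand}+\varepsilon)\mathrm{OPT}+Kr$ holds on all instances with network in $\mathcal G_h$.

**Theorem 2.** *For every fleet, $h\ge3$ and $\varepsilon>0$, there are a constant $K$ and a deterministic policy CELLWISE such that, on every $K$-large instance with network in $\mathcal G_h$,*
$$\mathrm{ALG}\le(\sigma_{\rm det}+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{ALG}\le(1+\varepsilon)\,T.$$
*If in addition $D=\emptyset$, then $\mathrm{ALG}\le(\frac1{1+a}+\varepsilon)T$.*

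**Theorem 3.** *Fix any fleet, $K>0$ and $\varepsilon>0$. On $K$-large stars, every deterministic policy has competitive ratio at least $\sigma_{\rm det}-\varepsilon$, and every randomized policy at least $\sigma_{\rm rand}-\varepsilon$. On $K$-large instances, every policy has $\bar\omega\ge1$ and $\underline\omega\ge(1-2/K)/(1+a)$.*

| Measure | CELLWISE | SHUFFLED | Lower bound |
|---|---|---|---|
| Best-case drone impact $\underline\omega$ | $\frac1{1+a}$ | $\frac1{1+a}$ | $\frac1{1+a}$ |
| Worst-case drone impact $\bar\omega$ | $1$ | $1$, with no error term | $1$ |
| Competitive ratio $\sigma$ | $\sigma_{\rm det}$ | $\sigma_{\rm rand}$ | $\sigma_{\rm det}$ and $\sigma_{\rm rand}$, respectively |

*Table 1: Asymptotic ratios on planar and minor-free networks.*

For example, with one truck and one drone of speed $4$, the ratios are $\sigma_{\rm det}=1.8$ and $\sigma_{\rm rand}=25/21\approx1.19$. The ratio of OPTIMISTIC remains $2$ even on large stars (Section 5.4.2). Our competitive lower bounds use stars, so we do not claim tightness within Euclidean instances alone.

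**Theorem 4.**

*(a) For every $\varepsilon>0$, there are a fleet and a tree network on which every regretless policy, deterministic or randomized, has competitive ratio at least $3-\varepsilon$.*

*(b) Let $k=m=1$. There are arbitrarily large $\alpha$ such that, for every $K$, every randomized policy has competitive ratio at least $1.007$ on $K$-large instances with unrestricted networks.*

OPTIMISTIC is 2-competitive [15]. Part (a) therefore shows that, for some fleets, no policy optimizes both $\sigma$ and $\bar\omega$ over all instances. Since $\sigma_{\rm rand}<1+1/a$, part (b) shows that Theorem 1 fails without an assumption on the network.

## 5 Drone-impact and competitive ratio analysis

Constants hidden in $O(\cdot)$ in this section depend only on the fleet.

### 5.1 Notation and basics

The function $\ell$ is monotone and subadditive. Write $\Lambda=\ell(C)$ and $\mu=\max\{p,\frac1{1+a}\}$.

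**Lemma 1.** *Every instance satisfies $\Lambda/k\le T\le\min\{\Lambda,\ \Lambda/k+2r\}$ and $\mathrm{OPT}\ge\mu\Lambda/k$.*

*Proof.* Concatenating the truck-only tours gives $\Lambda\le kT$. Conversely, a shortest tour of $C$ can be driven by one truck, or cut into $k$ equal parts whose first and last nodes are joined to the depot. In an optimal solution the truck tours cover $D$ and all tours together cover $C$. Hence $p\Lambda\le k\,\mathrm{OPT}$ and $\Lambda\le(k+\alpha m)\mathrm{OPT}$. ∎

The deterministic counterpart of $\varphi$ is
$$\psi(p)=\min\Big\{1,\ \frac{1+\max\{1,a\}\,p}{1+a}\Big\}.$$

**Lemma 2.** *For $p\in[0,1]$ we have $\psi(p)\le\sigma_{\rm det}\,\mu$ and $\varphi(p)\le\sigma_{\rm rand}\,\mu$, the latter with equality at $p=\frac1{1+a}$. Moreover, with $x^+=\max\{x,0\}$,*
$$\varphi(p)=p+(1-p)\frac{(1-ap)^+}{1+a(1-p)}.\tag{1}$$

*Proof.* The bound on $\psi$ follows from $1\le(1+a)\mu$ and $p\le\mu$.

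Substitution gives the stated equality for $\varphi$. Since $\varphi$ is increasing, the bound holds for $p\le\frac1{1+a}$. On $[\frac1{1+a},1]$, the concave function $p(1+a(1-p))$ has endpoint values $1/\sigma_{\rm rand}$ and $1$. It is therefore at least $1/\sigma_{\rm rand}$, which gives $\varphi(p)\le\sigma_{\rm rand}\,p$.

Identity (1) follows from $1-p(1+a(1-p))=(1-p)(1-ap)$. ∎

The next lemma is the only place where the structure of the network is used. Its partition is chosen before the damage is known and works for all subsets at once.

**Lemma 3.** *For every $h\ge3$ and $\eta\in(0,1)$ there is a constant $K$ with the following property. If a network in $\mathcal G_h$ has $\Lambda\ge Kr$, then $C$ has a partition into cells $C_1,C_2,\dots$ such that*
$$\ell(C_i)\le\eta\Lambda\ \text{ for all }i,\qquad \sum_i\ell(U\cap C_i)\le\ell(U)+\eta\Lambda\ \text{ for all }U\subseteq C.$$

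*Proof.* See Appendix A.1. ∎

### 5.2 RDP policies: CELLWISE and SHUFFLED

#### 5.2.1 The dispatch rule

A *district* is a collection of disjoint sets of villages, called its pieces. For district $i$, let $w_i$ be the sum of $\ell(P)$ over its pieces $P$, and let $x_i\le w_i$ be the sum of $\ell(D\cap P)$. Touring the pieces one after another covers the district in length $w_i$, or its damaged villages in length $x_i$.

Given a list of disjoint districts and all vehicles at the depot, the *dispatch rule* works as follows.

- A free drone takes the next district from the list and inspects it in time $w_i/\alpha$. On its return it files a delivery job of length $x_i$.
- A free truck takes a filed job if one is waiting. Otherwise it takes the next district from the list and visits all of it in time $w_i$.

Vehicles wait only when no task is available to them. Simultaneous events are processed in a fixed order.

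**Lemma 4.** *Let $W=\sum_iw_i$, $X=\sum_ix_i$ and $w=\max_iw_i$. For any $p\in[0,1]$, let $\Delta=\sum_i|x_i-pw_i|$. The makespan $M$ of the dispatch rule satisfies*
$$M\le W/k+(1+1/\alpha)\,w,\tag{2}$$
$$M\le\frac{W+\max\{1,a\}X}{k(1+a)}+O(w),\tag{3}$$
$$M\le\varphi(p)\,W/k+O(w+\Delta).\tag{4}$$

*Proof.* Let $\mathcal A$ be the set of districts taken by drones, and let $b=\sum_{i\notin\mathcal A}w_i$. The total truck work is $Z=b+\sum_{i\in\mathcal A}x_i\le W$. We first show that
$$M\le Z/k+(1+1/\alpha)\,w.\tag{5}$$
Let $\tau$ be the time at which the list becomes empty. No truck waits before $\tau$, so $k\tau\le Z$. By time $\tau+w/\alpha$, all drones are back and all jobs are filed. If a truck task starts at a time $s>\tau+w/\alpha$, then no truck waits during $[\tau+w/\alpha,s)$ either, so $k(s-w/\alpha)\le Z$. Thus every truck task starts by time $Z/k+w/\alpha$. This proves (5), and hence (2).

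Now consider the last event at which a truck takes a district, say at time $\theta$. Let $\mathcal A_0$ contain the districts taken by drones before this event, and put
$$y=\sum_{i\in\mathcal A_0}w_i,\qquad x=\sum_{i\in\mathcal A_0}x_i,\qquad z=\sum_{i\in\mathcal A\setminus\mathcal A_0}x_i.$$
The drones have been busy up to $\theta$, so $y\ge\alpha m\theta=ak\theta$. No job is waiting at this event, and at most $m$ districts are under inspection. The trucks have therefore started tasks of total length at least $b+x-mw$. This total is also at most $k(\theta+w)$. Hence
$$a(b+x)\le y+O(w).\tag{6}$$
If no truck ever takes a district, then (6) holds with $\mathcal A_0=\emptyset$.

To prove (3), note that $y\le W-b-z$. So (6) gives $(1+a)b+ax+z\le W+O(w)$. Since $Z=b+x+z$ and $x+z\le X$,
$$(1+a)Z\le W+x+az+O(w)\le W+\max\{1,a\}X+O(w).$$
Now apply (5).

To prove (4), insert $x\ge py-\Delta$ and $y\le W-b$ into (6). This gives $ab\le(1-ap)^+(W-b)+O(w+\Delta)$, and therefore
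$$b\le\frac{(1-ap)^+}{1+a(1-p)}\,W+O(w+\Delta).$$
Also $Z\le b+p(W-b)+\Delta=pW+(1-p)b+\Delta$. Together with (1) and (5), this yields (4). ∎

#### 5.2.2 The two policies

Both policies have an integer parameter $n\ge\max\{k,\alpha,3/\alpha\}$. Set $\eta=n^{-6}$, and choose $K\ge1/\eta$ large enough for Lemma 3. Both policies run TRUCKONLY unless the instance is $K$-large and its network lies in $\mathcal G_h$.

In the remaining case, scale lengths so that $\Lambda=1$. Then $r\le\eta$ and $1/k\le T\le1$. Take the cells of Lemma 3.

**CELLWISE** runs the dispatch rule with each cell as its own district.

**SHUFFLED** has three stages. Put $t_0=1/n\le T$ and $q=\lfloor\alpha n/3\rfloor$, so that $\alpha n/6\le q\le n^2$.

- *[Initial plan.]* Fix optimal truck-only tours. Let $C'$ be the set of villages that they have not visited by time $t_0$. Assign each set $C_j\cap C'$, as one piece, independently and uniformly to one of $n^2$ districts. If some district has $w_i>3/n^2$, run TRUCKONLY.

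- *[Trial.]* The trucks follow their tours until time $t_0$. Meanwhile one drone inspects districts $1,\dots,q$, which takes time at most $3q/(\alpha n^2)\le t_0$. This reveals the gain $g=\sum_{i\le q}(w_i-x_i)$.

- *[Replanning.]* With $W=\sum_iw_i$, test whether
$$t_0+3r+\frac{W-g}{k}+\frac{3(1+1/\alpha)}{n^2}\le T.\tag{7}$$
If the test fails, the trucks complete their tours. If it succeeds, they finish their current edges and return to the depot. This takes at most $3r$, since edges have length at most $2r$. The intact villages are deleted from districts $1,\dots,q$, and the dispatch rule is started on all districts at time $t_0+3r$.

Both policies visit every village and bring a truck to every damaged one.

### 5.3 Drone-impact ratio analysis

**Lemma 5.** *SHUFFLED is regretless.*

*Proof.* If the trucks keep their tours, they return by time $T$, and the drone returns by $t_0\le T$. Otherwise the dispatch rule receives districts of total length $W-g$, each of length at most $3/n^2$. By (2), the makespan is at most the left side of (7), whatever the damage is. ∎

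**Lemma 6.** *On every $K$-large instance with network in $\mathcal G_h$, CELLWISE has makespan at most $(\psi(p)+O(1/n))\Lambda/k$. On the same instances, SHUFFLED has expected makespan at most $(\varphi(p)+O(1/n))\Lambda/k$.*

*Proof.* Let $\Lambda=1$. For CELLWISE, Lemma 3 gives $W\le1+\eta$, $X\le p+\eta$ and $w\le\eta$. The claim follows from (2) and (3).

For SHUFFLED, let $w_i,x_i,W,X$ refer to the districts before any deletion. The totals $W$ and $X$ are not random. Joining the initial and final parts of the truck-only tours to the depot gives
$$\ell(C\setminus C')\le k(t_0+r)=O(1/n),\qquad \ell(C')\le k(T-t_0+r).$$
Apply Lemma 3 and subadditivity to $C'$ and to $D\cap C'$. We obtain $W\le1+\eta\le2$ and
$$|W-1|=O(1/n),\qquad |X-p|=O(1/n),\qquad W\le k(T-t_0+r)+\eta.\tag{8}$$

Each $w_i$ and each $x_i$ is a sum of independent terms and has variance at most $\eta W/n^2\le2n^{-8}$. Hence the total deviation
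$$\Delta_0=\sum_{i=1}^{n^2}\Big(\big|w_i-W/n^2\big|+\big|x_i-X/n^2\big|\Big)$$
satisfies $\mathbb E[\Delta_0]=O(n^{-2})$. There are three cases.

*Some district has $w_i>3/n^2$.* By Chebyshev's inequality and a union bound, this has probability at most $2/n^2$. The makespan is then $T\le1$.

*Test (7) succeeds.* The deletion changes the lengths $w_i$ by at most $3q/n^2=O(1/n)$ in total. The districts given to the dispatch rule therefore have
$$\Delta\le\Delta_0+|X-pW|+O(1/n)=\Delta_0+O(1/n).$$
By (4), the makespan is at most $\varphi(p)/k+O(1/n+\Delta_0)$.

*Test (7) fails.* The last inequality in (8) then implies $g=O(n^{-2})$. On the other hand, $g\ge q(W-X)/n^2-\Delta_0$. Since $q\ge\alpha n/6$, we get
$$1-p\le W-X+O(1/n)=O(1/n+n\Delta_0).$$
Using Lemma 1 and $p\le\varphi(p)$, the makespan is
$$T\le1/k+2r\le\varphi(p)/k+O(1/n+n\Delta_0).$$

Taking expectations proves the claim. ∎

Since $\Lambda/k\le T$, $\psi\le1$ and $\psi(0)=\frac1{1+a}$, a large enough $n$ gives all comparisons with $T$ in Theorems 1 and 2.

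These drone-impact ratios are asymptotically best possible. If $D=C$, every policy needs time $T$. On every instance, Lemma 1 gives
$$\mathrm{ALG}\ge\mathrm{OPT}\ge\frac{T-2r}{1+a}.$$
This proves the last sentence of Theorem 3.

### 5.4 Competitive ratio analysis

#### 5.4.1 Upper bounds

Lemmas 1 and 2 give
$$\psi(p)\frac\Lambda k\le\sigma_{\rm det}\,\mathrm{OPT},\qquad\varphi(p)\frac\Lambda k\le\sigma_{\rm rand}\,\mathrm{OPT},\qquad\frac\Lambda k\le(1+a)\,\mathrm{OPT}.$$
Insert these bounds into Lemma 6 and take $n$ large. Together with Lemma 5, this completes the proofs of Theorems 1 and 2.

#### 5.4.2 Lower bounds for any online policy

Consider a star with $N$ leaves at distance $1/2$ from the depot. It is $K$-large once $N$ is large enough.

By time $t$, a truck visits at most $t+1$ leaves and a drone at most $\alpha t+1$. For a vehicle that is back at the depot, the bounds are $t$ and $\alpha t$. Put $L=N/(k(1+a))$. Distributing the leaves evenly, with the damaged ones assigned to trucks, shows that
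$$\mathrm{OPT}\le\max\{|D|/k,\ L\}+O(1).\tag{9}$$

**Lemma 7.** *For every deterministic policy there is a set $D$ with $\mathrm{OPT}\le L+O(1)$ and $\mathrm{ALG}\ge\sigma_{\rm det}L-O(1)$.*

*Proof.* We use two adversaries. Each damages at most $u=\lfloor kL\rfloor$ leaves, so (9) gives the bound on $\mathrm{OPT}$. Since the policy is deterministic, each adversary defines a fixed set $D$.

The first adversary declares the first $N-u$ visited leaves intact and all others damaged. No damaged leaf is visited before time
$$\frac{N-u}{k(1+a)}-O(1)\ge\frac{aL}{1+a}-O(1).$$
Some truck must then visit at least $u/k$ damaged leaves. Thus $\mathrm{ALG}\ge(1+\frac a{1+a})L-O(1)$.

The second adversary damages the first $u$ leaves that a drone reaches strictly before any truck, and no others. If there are fewer than $u$ such leaves, trucks must visit all $N$ leaves, and $\mathrm{ALG}\ge(1+a)L$. Otherwise $u$ leaves are visited by both a drone and a truck. Then $k(1+a)\mathrm{ALG}\ge N+u$, so $\mathrm{ALG}\ge(1+\frac1{1+a})L-O(1)$.

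Finally, $\max\{1+\frac a{1+a},\ \min\{1+a,\ 1+\frac1{1+a}\}\}=\sigma_{\rm det}$. ∎

**Lemma 8.** *If each leaf is damaged independently with probability $\delta$, then every policy, deterministic or randomized, has $\mathbb E[\mathrm{ALG}]\ge\varphi(\delta)N/k$.*

*Proof.* Let $Y$ count the leaves that a drone reaches strictly before any truck, and let $Y_0$ count the intact ones among them. The run up to the first visit of a leaf does not depend on that leaf's status. Hence $\mathbb E[Y_0]=(1-\delta)\mathbb E[Y]$.

Trucks visit every leaf not counted by $Y_0$, so $N-Y_0\le k\,\mathrm{ALG}$. Also $Y\le ak\,\mathrm{ALG}$. Taking expectations gives
$$N\le k\,(1+a(1-\delta))\,\mathbb E[\mathrm{ALG}].$$
In addition, $\delta N=\mathbb E|D|\le k\,\mathbb E[\mathrm{ALG}]$. ∎

For $\delta=\frac1{1+a}$, Lemmas 2 and 8 give $\mathbb E[\mathrm{ALG}]\ge\sigma_{\rm rand}L$. By (9), $\mathbb E[\mathrm{OPT}]\le L+O(\sqrt N)$. Some fixed $D$ therefore forces the ratio $\sigma_{\rm rand}-o(1)$ as $N\to\infty$. With Lemma 7, this proves Theorem 3.

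On a star, the damage share $|D|/N$ concentrates at $\delta$. Lemma 8 thus shows that the whole curve $\varphi$ in Theorem 1 is asymptotically tight, even against policies that know $\delta$.

Large missions do not by themselves repair OPTIMISTIC. That policy first covers $C$ as fast as possible with all vehicles and then delivers to the damage found by drones. On the star, its first stage takes time $L+O(1)$ and leaves at least $akL-O(1)$ leaves unseen by trucks. Damaging $\min\{1,a\}kL-O(1)$ of these forces the ratio $\min\{2,1+a\}-o(1)$.

## 6 Conclusions and future research directions

For large missions on planar and minor-free networks, the guarantee of never being slower than trucks alone costs nothing asymptotically. One randomized policy provides this guarantee and attains the best competitive ratio and the best drone impact. Randomization matters most for fast drones: as $a\to\infty$, the optimal deterministic ratio tends to $2$, whereas the optimal randomized ratio tends to $1$.

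Several questions remain. Our deterministic policy is regretless only up to a factor $1+\varepsilon$, and we do not know whether this factor can be removed. The exact asymptotic ratios on Euclidean instances and on unrestricted networks are also undetermined. Finally, sharper thresholds and computational experiments are needed to establish at what mission sizes the gains appear in practice.

## Appendix A Proofs omitted in main text

### A.1 Proof of Lemma 3

We regard walks and subgraphs as lying in the complete graph on $V$ with lengths $c$, and write $c(\cdot)$ for total length. The following patching argument is standard.

**Lemma 9.** *Let $N$ be a connected subgraph containing $v_0$, and let $\mathcal P$ be a family of walks that start and end on $N$. If every node of $U$ lies on $N$ or on a walk of $\mathcal P$, then $\ell(U)\le c(\mathcal P)+2c(N)$.*

*Proof.* The multigraph formed by $N$ and $\mathcal P$ is connected, and all its odd-degree nodes lie on $N$. A suitable subset of the edges of a spanning tree of $N$ corrects all parities. Add this subset and take an Euler tour. ∎

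We first construct a single cut.

**Lemma 10.** *For every $h\ge3$ and $\varepsilon\in(0,1)$ there is a constant $K_0$ with the following property. In every network of $\mathcal G_h$, every $S\subseteq C$ has a partition $S=A\cup B$ such that*
$$\ell(U\cap A)+\ell(U\cap B)\le\ell(U)+\varepsilon\Lambda+K_0r\quad\text{for all }U\subseteq S,\tag{10}$$
$$\max\{\ell(A),\ell(B)\}\le\Big(1-\frac1{2h^2}\Big)\ell(S)+\varepsilon\Lambda+K_0r.\tag{11}$$

It suffices to prove these bounds with $\varepsilon$ multiplied by an absolute constant.

*Proof for minor-free networks.* We use three published results. The first two concern graphs without a complete minor on $h$ nodes.

- Such a graph with positive edge lengths has a spanning subgraph that preserves all distances within a factor $1+\varepsilon$ and has length at most $\gamma(h,\varepsilon)$ times that of a minimum spanning tree [6].
- For every $j\ge1$, the edges of such a graph can be partitioned into $j+1$ classes so that contracting any one class leaves treewidth at most $\kappa(h)\,j$ [8].
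- The vertices of a graph of treewidth at most $t$ with nonnegative vertex weights can be partitioned into $Y_0,Y_1,Y_2$ so that $|Y_0|\le t+1$, no edge joins $Y_1$ to $Y_2$, and each of $Y_1,Y_2$ has at most $2/3$ of the total weight [7].

Let $H$ be the subgraph of $G$ given by the first result, so that $c(H)\le\gamma\Lambda$. Apply the second result to $H$ with $j=\lceil\gamma/\varepsilon\rceil$. The shortest class $F$ has $c(F)\le\varepsilon\Lambda$.

Form $H'$ by subdividing every edge outside $F$ once and contracting $F$. Its treewidth is at most $t=\max\{2,\kappa j\}$. Each vertex of $H'$ represents either a component of $(V,F)$ or an edge outside $F$.

For $U\subseteq S$, let $Q_U$ be a shortest closed walk in $H$ through $v_0$ and $U$. Then $c(Q_U)\le\ell(U)+\varepsilon\Lambda$. Weight each vertex of $H'$ by the length that $Q_S$ spends on the edges it represents. Take $Y_0,Y_1,Y_2$ from the third result.

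Let $N$ consist of $v_0$ and the subgraphs represented by $Y_0$, each joined to $v_0$ by a link of length at most $r$. Every edge has length at most $2r$, so
$$c(N)\le\varepsilon\Lambda+3(t+1)r.$$

A node outside $N$ has *side* $i\in\{1,2\}$ if its component is represented in $Y_i$. Every edge of $H$ at such a node is also represented in $Y_i$. Indeed, its representative cannot lie on the opposite side, and if it lay in $Y_0$ the node would be on $N$. In particular, adjacent nodes outside $N$ have the same side.

Let $B$ contain the nodes of $S$ of side 2, and let $A=S\setminus B$. Cut $Q_U$ at every visit to $N$. The interior nodes of each resulting walk have a common side. Let $\mathcal P_i$ contain the walks with an interior node of side $i$. Lemma 9 gives
$$\ell(U\cap A)\le c(\mathcal P_1)+2c(N),\qquad\ell(U\cap B)\le c(\mathcal P_2)+2c(N).$$
Adding these proves (10). For $U=S$, the length $c(\mathcal P_i)$ is at most the weight of $Y_i$, hence at most $\frac23c(Q_S)$. This proves (11). ∎

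*Proof for doubling networks.* Put $\theta=\ell(S)/(2h^2)$. If $\theta\le2r$, then $\ell(S)\le4h^2r$, and we take $A=S$.

Otherwise let $\rho$ be the least radius for which some closed ball satisfies $\ell(S\cap\mathrm{Ball}(o,\rho))\ge\theta$, and fix its center $o$. A single node has $\ell\le2r$, so $0<\rho\le r$. The ball of radius $2\rho$ is covered by $h^2$ balls of radius $\rho/2$. By the minimality of $\rho$,
$$\ell(S\cap\mathrm{Ball}(o,2\rho))\le h^2\theta=\ell(S)/2.\tag{12}$$

Let $j=\lceil1/\varepsilon\rceil$ and $\beta=\rho/(4j)$. For $i=1,\dots,j$, define
$$\rho_i=\rho+(4i-2)\beta,\qquad R_i=\{v:|c(o,v)-\rho_i|<2\beta\}.$$
These annuli are disjoint and lie between the radii $\rho$ and $2\rho$. View a shortest tour of $S$ as an oriented cycle on $S\cup\{v_0\}$. Each of its edges has an end in at most two annuli. We can therefore fix $i$ so that the tour edges with an end in $R_i$ have total length at most $2\varepsilon\Lambda$.

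Call $v\in S$ *critical* if $|c(o,v)-\rho_i|<\beta$. Take each maximal run of consecutive tour nodes in $R_i$ that contains a critical node, and extend it by the edge on which the tour leaves $R_i$. That edge exists because $S$ meets $\mathrm{Ball}(o,\rho)$. The resulting paths are edge-disjoint. Each has length at least $\beta$, and their total length is at most $2\varepsilon\Lambda$.

By the doubling property, there is a set $M$ of at most $h^{\lceil\log_2(8j/\varepsilon)\rceil}$ nodes such that every node of $\mathrm{Ball}(o,2\rho)$ is within $\varepsilon\beta$ of $M$. Let $N$ consist of the paths just constructed, a link of length at most $\beta$ from each path to $M$, and a link from each node of $M$ to $v_0$. Then $N$ is connected, contains all critical nodes, and satisfies
$$c(N)\le4\varepsilon\Lambda+|M|\,r.$$

Set $A=S\cap\mathrm{Ball}(o,\rho_i)$ and $B=S\setminus A$. Given $U\subseteq S$, view a shortest tour of $U$ as a cycle on $U\cup\{v_0\}$. Consider one of its edges $uv$ with $u\in A$ and $v\in B$.

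- If $c(u,v)<\beta$, then $u$ is critical and lies on $N$.
- Otherwise, reroute the edge through a node of $M$ within $\varepsilon\beta$ of $u$. This adds at most $2\varepsilon\beta\le2\varepsilon\,c(u,v)$.

The new walk has length at most $\ell(U)+2\varepsilon\Lambda$, and it cannot pass between $A$ and $B$ without visiting $N$. Cut it at its visits to $N$ and apply Lemma 9 to each side. This gives
$$\ell(U\cap A)+\ell(U\cap B)\le\ell(U)+2\varepsilon\Lambda+4c(N),$$
which proves (10).

Finally, $\theta\le\ell(A)\le\ell(S)/2$ by the choice of $\rho$ and (12). Together with (10) for $U=S$, this proves (11). ∎

*Proof of Lemma 3.* Choose $d$ with $(1-\frac1{2h^2})^d\le\eta/2$. Apply Lemma 10 recursively to depth $d$, starting from $C$, with $\varepsilon=\eta\,2^{-d-2}$. Take $K=K_0/\varepsilon$.

Each cut has error at most $2\varepsilon\Lambda$, and there are fewer than $2^d$ cuts. Their total error is thus at most $\eta\Lambda/2$. Summing (10) over the cuts proves the second claim. Iterating (11) shows that every cell has tour length at most $\eta\Lambda/2+\eta\Lambda/2$. ∎

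### A.2 Proof of Theorem 4(a)

For a large integer $n$, take $k=n^5-n^2$ trucks and one drone of speed $\alpha=n^4+n^2+1$. The tree consists of

- $n^5$ *near* leaves, joined to the depot by edges of length $1/2$;
- a hub, joined to the depot by an edge of length $H=n^4/2-1/(2k)$;
- $k-n$ *far* leaves, joined to the hub by edges of length $1/(2k)$.

A round trip to a far leaf takes time $n^4$, and $n$ trucks can cover all near leaves in that time. Hence $T=n^4$.

Let $D$ be a uniformly random set of $k$ near leaves. Then $\mathrm{OPT}=1$. Indeed, each truck serves one damaged leaf, and the drone covers the rest with a tour of length at most $n^4+1+n^2=\alpha$.

Put $t=H/\alpha$, which is below $1/2$ and tends to $1/2$. Until time $t$, a policy cannot distinguish $D$ from the instance in which all far leaves are damaged as well. In that instance, a regretless policy must send a separate truck to each far leaf without any delay. So under $D$, too, at least $k-n$ trucks are on the long edge at distance $t$ from the depot at time $t$.

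Suppose that the makespan is below $2+2t<3$. Then each of these trucks visits at most one near leaf, and every other truck visits at most two. Trucks thus visit at most $k+n$ near leaves, and at most $n$ of these are intact. The drone visits at most $3\alpha\le9n^4$ near leaves.

We show that this event has probability $O(1/n)$. Order the near leaves by first visit, breaking ties by a fixed rule. Their statuses form a uniformly random sequence with $n^2$ intact entries. By Chebyshev's inequality, the first half contains at least $n^2/3$ intact entries with probability $1-O(n^{-2})$.

Let $J$ count the intact entries in the first half that are among the drone's first $9n^4$ discoveries of near leaves. Given the past, each entry in the first half is intact with probability at most $2/n^3$. Hence $\mathbb E[J]\le18n$.

If the first half has at least $n^2/3$ intact entries and the makespan is below $2+2t$, then $J\ge n^2/3-n$. By Markov's inequality, this has probability $O(1/n)$.

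The expected makespan is therefore at least $(2+2t)(1-O(1/n))$, which tends to $3$. Some fixed $D$ attains this bound. ∎

### A.3 Proof of Theorem 4(b)

For infinitely many even $d$, there are arbitrarily large connected $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt d$ [14]. Let $\Gamma$ be such a graph with $n$ vertices, which we call *hubs*. Below, $o(1)$ denotes terms that vanish as first $n\to\infty$ and then $d\to\infty$.

Replace every edge of $\Gamma$ by a path of three unit edges. The two new nodes on this path are *twins*, and each is a *port* of its adjacent hub. Join every hub to the depot by an edge of length $1/4$. Then $r=5/4$, so the instance is $K$-large for large $n$.

Damage each port independently with probability $1/d$, and set
$$\lambda=2+\tfrac12(1-1/\mathrm e),\qquad\alpha=\frac{3d}{2\lambda}.$$

*Full information.* The drone covers all nodes along an Euler tour of $\Gamma$ in time $(\lambda+o(1))n$. The truck spends time $2$ per damaged port and $1/2$ per hub that has a damaged port. Its tour length is a sum of $n$ independent terms, each of mean $\lambda+O(1/d)$ and bounded variance. Hence
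$$\mathbb E[\mathrm{OPT}]\le(\lambda+o(1))\,n.$$

*The state of a policy at time $t=\lambda n/2$.* For a hub $v$, let $z_v$ be the fraction of its ports such that both the port and its twin have been visited. Let $s_v$ be the fraction such that the port has been visited but its twin has not. Put $y_v=z_v+s_v$, and write $\langle\cdot\rangle$ for averages over hubs.

Visiting both ports of a path uses at least $3$ units of travel on it, and visiting one uses at least $2$. The only exceptions are the at most two paths currently occupied by a vehicle. The total travel is at most $(1+\alpha)t$. Dividing by $3dn/2$ gives
$$\langle z\rangle+\tfrac43\langle s\rangle\le\tfrac12+o(1).\tag{13}$$
In particular, the mission is unfinished at time $t$.

Let $E'$ contain the edges of $\Gamma$ with both ports visited. Using $z_u+z_v\le1+z_uz_v$ and then the eigenvalue bound,
$$dn\langle z^2\rangle=\sum_{uv\in E'}(z_u+z_v)\le|E'|+\sum_{uv\in E(\Gamma)}z_uz_v\le\frac{dn}2\big(\langle z\rangle+\langle z\rangle^2\big)+n\sqrt d.$$
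With (13), this yields
$$\langle z^2\rangle\le\tfrac38+o(1).\tag{14}$$

*The remaining truck work.* Given the history, the unvisited ports are still damaged independently. Hub $v$ has $1-y_v$ unvisited damaged ports in expectation. It has at least one with probability at least $1-\mathrm e^{y_v-1}$.

Discard the damaged ports whose twins are damaged; their expected number is $n/d$. Any two remaining damaged ports are at distance at least $2$, and at least $5/2$ if they belong to different hubs. The truck must visit all unvisited ones after time $t$. Therefore
$$\frac{\mathbb E[\mathrm{ALG}]}n\ge\frac\lambda2+\frac52-\mathbb E\Big[2\langle y\rangle+\tfrac12\langle\mathrm e^{y-1}\rangle\Big]-o(1).$$

For $z,s\ge0$ with $z+s\le1$, we have
$$\mathrm e^{z+s-1}\le\mathrm e^{z-1}+s\le\frac{1+z+(\mathrm e-2)z^2}{\mathrm e}+s.$$
By (13) and (14), the bracket above is therefore at most
$$2\langle z\rangle+\tfrac52\langle s\rangle+\frac{1+\frac12+\frac38(\mathrm e-2)}{2\mathrm e}+o(1)\le\frac{19}{16}+\frac3{8\mathrm e}+o(1).$$

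It follows that $\mathbb E[\mathrm{ALG}]\ge(2.3325-o(1))n$, while $\mathbb E[\mathrm{OPT}]\le(2.3161+o(1))n$. For all sufficiently large admissible $d$ and $n$, the quotient exceeds $1.007$. Some fixed damage set attains this ratio. ∎
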